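# Minimax multiple quantile regression for every weighting of the levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple quantile regression is fitted and assessed by a weighted sum or integral of check losses. We determine how the attainable accuracy depends on the weights. The benchmark at each level is the best function in a $d$-dimensional linear model with intercept, among those with values in a fixed bounded interval. The $n\ge d$ observations are i.i.d. with an arbitrary distribution. For every weight measure that integrates $\tau(1-\tau)$, we find the minimax expected excess risk up to universal constants. It is $O(d/n)$ if and only if the weights have a density bounded by a multiple of $1/\{\tau(1-\tau)\}$, as Gaussian-induced weights do. For the average over $J$ equally spaced levels it is of order $d/n+J^{-1}\sqrt{d/n}$. The rate is attained by a non-crossing estimator that sorts randomly perturbed fits. One such estimator is rate optimal for any $M$ given weightings when $\log M\le d\le n/2$, and for all weightings at once when $d\ge n^{1/3}$. For $d\ge2$ and fixed weights that charge $[1/4,3/4]$, estimators whose fitted quantiles are affine cannot beat $\sqrt{d/n}$ in the worst case. An upper bound for kernel classes is also given.

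**Keywords:** check loss; kernel; minimax rate; misspecification; multiple quantile regression; non-crossing; weighted scoring rule

## 1. Introduction

Quantile regression (QR), due to Koenker and Bassett (1978), describes a conditional distribution one level at a time. When several levels are wanted, their check losses are added, and each level needs a weight. The weights appear both in the fitting criterion and in the score by which the fit is judged. Uniform weights over all levels give half the continuous ranked probability score (CRPS). Other weights give its quantile-weighted versions (Gneiting and Ranjan 2011).

Liu and Wu (2011) proposed simultaneous non-crossing quantile regression (SNQR), which minimises such a sum over linear or kernel functions under constraints that prevent crossing. They argued that the levels can share strength. They also observed that equal weights let the central levels dominate, and proposed the Gaussian-induced weights $1/\phi(\Phi^{-1}(\tau))$ as a remedy. Their simulations combine two fitting weights with two scoring weights and show gains from joint estimation. Their theory, like that of Bondell, Reich and Wang (2010), concerns a correct model with positive densities. There the joint and separate estimates have the same limit, and the weights play no role. Three questions remain. How much can joint estimation gain? How much weight can be moved into the tails before the problem becomes harder? Must the scoring weights be known at the time of fitting?

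Several lines of work bear on these questions. At a single level, rates faster than $n^{-1/2}$ are available when the conditional distribution has enough mass near the quantile (Steinwart and Christmann 2011). Berrisch and Ziel (2023) combine forecasts level by level and obtain fast rates under a curvature condition. V'yugin and Trunov (2019) need no such condition, but they compete with finitely many complete distribution forecasts under the CRPS. Rearrangement removes crossing (Chernozhukov, Fernández-Val and Galichon 2010), although plain sorting can increase a weighted sum of check losses (Kim, Gibbs, Mahoney and Tibshirani 2026). The last paper studies forecasts that are competitive for many losses at once, following Gopalan, Kalai, Reingold, Sharan and Wieder (2022). A common bound for a family that contains the median loss cannot be better than $n^{-1/2}$. Our interest is in the rate that belongs to each weighting, which to our knowledge has not been determined.

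In this paper, we find that rate for i.i.d. data and a $d$-dimensional linear model, $d\le n$, with the benchmark restricted to functions with values in $[0,1]$. Nothing is assumed about the distribution, and the model may be wrong. Put $v(\tau)=\min(\tau,1-\tau)$. For $\ell>0$, call an interval $I\subset(0,1)$ an *$\ell$-window* if its image under $\vartheta(\tau)=\arcsin\sqrt\tau$ has length at most $\sqrt\ell$. For a weight measure $W$ with $\int v\,dW<\infty$, define

$$
\omega_\ell(\tau)=\min\{v(\tau),\sqrt{\ell\,v(\tau)}\},\qquad
\Theta(W,\ell)=\sup_{\ell\text{-windows }I}\int_I\omega_\ell\,dW. \tag{1}
$$

Theorem 1 shows that the minimax expected excess risk is $\Theta(W,d/n)$ up to universal constants. The quantity $\omega_{d/n}(\tau)$ is the cost of level $\tau$ alone. Thus an optimal joint estimator pays only for the most expensive window, not for all levels. This answers the first two questions. Theorem 2 shows that the scoring weights need not be known if $d\ge n^{1/3}$, and that a list of $M$ candidates suffices if $\log M\le d\le n/2$.

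A toy example explains (1). Suppose that there are no covariates and that $Y\in\{0,1\}$, with $P(Y=0)=p$. The $\tau$th quantile is 0 if $\tau<p$ and 1 if $\tau>p$, and a wrong guess costs $|\tau-p|$. The data locate $p$ within about one $n^{-1}$-window, so only the levels in that window are difficult. With covariates and a wrong model, all central levels can be difficult together for every linear fit, including SNQR (Theorem 4). The main work is to recover the one-window answer with an estimator that leaves the model.

Section 2 defines the risk and the estimator. Section 3 states the results, and Section 4 evaluates the rate for common weights. Section 5 discusses limitations. The appendix contains all proofs.

## 2. Methodology

### 2.1. *Weighted excess risk*

Let $(X,Y)$ have an arbitrary law $P$ on $\mathcal X\times\mathbb R$, and let $\rho_\tau(r)=r\{\tau-I(r<0)\}$. For $g:\mathcal X\to[0,1]$, put

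$$
R_\tau(g)=E\{\rho_\tau(Y-g(X))-\rho_\tau(Y)\}=E\int_0^{g(X)}\{I(Y\le s)-\tau\}\,ds. \tag{2}
$$

The second form, which decomposes the loss by thresholds as in Ehm, Gneiting, Jordan and Krüger (2016), shows that no moments are needed. It also shows that truncating $Y$ to $[0,1]$ changes nothing, and we do so from now on. Replacing $[0,1]$ by another interval multiplies all bounds by its length.

Let $\mathcal F$ be a convex class of measurable functions containing the constants 0 and 1. The benchmark is

$$
R^*_\tau=\inf\{R_\tau(f):f\in\mathcal F,\ P(0\le f(X)\le1)=1\}.
$$

It is chosen separately at each level, so it is at least as good as any non-crossing family of such functions. For a $[0,1]$-valued estimator $\hat q_\tau$ based on $n$ i.i.d. observations, define

$$
\mathcal E(\tau)=E R_\tau(\hat q_\tau)-R_\tau^*,\qquad \mathcal E_W=\int\mathcal E(\tau)\,W(d\tau).
$$

A *weighting* is a nonzero measure $W$ on $(0,1)$ with $\int v\,dW<\infty$. It may be discrete and may have infinite mass. Comparison with the constants 0 and 1 gives $\mathcal E(\tau)\ge-v(\tau)$, so $\mathcal E_W$ is well defined. Covering a long window by short ones gives

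$$
\Theta(W,\ell)\le\Theta(W,A\ell)\le2A\,\Theta(W,\ell)\qquad(A\ge1). \tag{3}
$$

Throughout, $c$ and $C$ denote positive universal constants.

### 2.2. *Perturbed fits*

Fix an integer $K\ge2$ and let

$$
\tau_k=\sin^2\frac{\pi k}{2K},\qquad v_k=v(\tau_k),\qquad \Delta_k=\frac{\min(k,K-k)}{K^2}\qquad(k=0,\dots,K).
$$

Sums and maxima over $k$ run from 1 to $K-1$ unless stated otherwise. Split the sample into $(X_i,Y_i)$, $i<m$, and $(X_t',Y_t')$, $t\le T$, where $m=\lfloor n/2\rfloor+1$ and $T=\lceil n/2\rceil$.

To predict at $x$, set $X_m=x$. Let $\mathcal Z$ be the closure of $\{(f(X_1),\dots,f(X_m)):f\in\mathcal F\}\cap[0,1]^m$. For level $\tau_k$, draw independent variables $\varepsilon_i$ that equal $1$ and $-1$ with probability $v_k$ each, and 0 otherwise. Put $y_k^\circ=I(\tau_k>1/2)$ and solve

$$
\min_{z\in\mathcal Z}\ \sum_{i<m}\{\rho_{\tau_k}(Y_i-z_i)-\varepsilon_iz_i\}+\rho_{\tau_k}(y_k^\circ-z_m). \tag{4}
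$$

Ties are broken by taking the minimiser closest to $(1/2,\dots,1/2)$. Let $Z_k(x)$ be its last coordinate, and define

$$
a_k(x,s)=P_\varepsilon\{Z_k(x)>s\},\qquad 0\le s\le1.
$$

Random linear terms were added to the QR criterion by Parzen, Wei and Ying (1994) for resampling, and they underlie the online method of Kalai and Vempala (2005). Including the new point with an artificial response is an idea from regression and density estimation (Forster and Warmuth 2002; Mourtada and Gaïffas 2022). Here the artificial response lies in the nearer tail, which produces the correct dependence on $v_k$.

### 2.3. *Weighted sorting*

At a given $(x,s)$, the vector $a=(a_k)$ need not be increasing in $k$. We replace it by an increasing vector $u$ taken from the following continuous curve $\mathcal C$ of pairs $(p,u)$. Start at $p=0$ and $u=(1,\dots,1)$, and increase $p$ to 1. Whenever $p$ reaches an interior node $\tau_k$, hold it there while lowering $u_k$ from 1 to 0. On $\mathcal C$ we have $u_k=1$ if $\tau_k>p$ and $u_k=0$ if $\tau_k<p$. Hence, with $e_k=|u_k-a_k|$,

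$$
(u_k-a_k)(p-\tau_k)=-e_k|\tau_k-p|. \tag{5}
$$

Let $\mathcal W$ be a set of $M$ vectors $w$ with $0\le w_k\le1/\Delta_k$. Put

$$
\eta=\frac1{108K^2},\qquad \delta_w=\eta\sum_kw_k(u_k-a_k).
$$

Given positive masses $\pi_w$, the *sorting rule* selects the first point of $\mathcal C$ at which

$$
\sum_{w\in\mathcal W}\pi_w\frac{e^{\delta_w}-1}{1-p+pe^{\delta_w}}=0. \tag{6}
$$

Such a point exists, since the left side is continuous, nonnegative at the start and nonpositive at the end.

Begin with $\pi_w=1$. In round $t=1,\dots,T$, let $u^{(t)}(x,s)$ denote the rule with the current masses applied to $a(x,s)$. Draw $s_t$ uniformly from $[0,1]$, apply the rule at $(X_t',s_t)$, and update

$$
\pi_w\leftarrow\pi_w\frac{e^{\delta_wb}}{1-p+pe^{\delta_w}},\qquad b=I(Y_t'\le s_t). \tag{7}
$$

This is a form of defensive forecasting with several loss functions (Chernov and Vovk 2009). Finally, set

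$$
\hat q_{\tau_k}(x)=\frac1T\sum_{t=1}^T\int_0^1u_k^{(t)}(x,s)\,ds,\qquad \hat q_0=0,\quad\hat q_1=1, \tag{8}
$$

and interpolate linearly in $\tau$. Every $u^{(t)}$ is increasing in $k$, so these curves do not cross anywhere on $\mathcal X$. When $M=1$, Equation (6) reduces to $\sum_kw_k(u_k-a_k)=0$. The rule is then a weighted rearrangement of the perturbed fits, and the second half of the sample is not needed.

To target a weighting $W$, let $h_k$ be the piecewise linear function with $h_k(\tau_j)=I(j=k)$, and put

$$
w_k(W)=\int h_k\,dW,\qquad \Gamma(W)=\max_k\Delta_kw_k(W).
$$

We then include $w(W)/\Gamma(W)$ in $\mathcal W$.

### 2.4. *Computation*

Apart from tie-breaking, problem (4) is a linear program for a linear model and a convex program for a kernel ball. It is solved anew for each $x$. In practice the probabilities $a_k$ would be simulated, whereas our results concern their exact values. The cost of evaluating (6) is proportional to $M$.

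## 3. Theoretical properties

### 3.1. *A general risk bound*

In this subsection, $(X_m,Y_m)$ is a new observation from $P$, and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)^{\mathrm T}$ has one additional independent coordinate.

**Condition A.** There is a measurable $m\times m$ matrix $S=S(X_1,\dots,X_m)$, equivariant under permutations of the points, such that at every level $\tau_k$

$$
E\sum_{i,j}S_{ij}^2\le d,\qquad E\sup_{z\in\mathcal Z}(\varepsilon-S\varepsilon)^{\mathrm T}z\le m\beta\sqrt{v_k}.
$$

A linear space of dimension $d$ satisfies Condition A for every $P$, with $\beta=0$. One takes $S$ to be the orthogonal projection onto the space of fitted vectors.

The first lemma reduces the problem to the nodes.

**Lemma 1.** *For $1\le k\le K-1$ and $0\le j\le K$,*

$$
|\tau_k-\tau_j|\ge|k-j|\Delta_k,\qquad|\tau_{k\pm1}-\tau_k|\le8\Delta_k,\qquad\Delta_k\le K^2\Delta_k^2\le v_k\le3K^2\Delta_k^2. \tag{9}
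$$

*For every weighting $W$, we have $\Gamma(W)\le4\Theta(W,K^{-2})$, and the estimator (8) satisfies*

$$
\mathcal E_W\le\sum_kw_k(W)\mathcal E(\tau_k)+8\Gamma(W).
$$

Next, the excess risk of a perturbed fit is bounded by its covariance with a small noise variable, plus remainders.

**Lemma 2.** *Under Condition A, let $N_k=\sum_jS_{mj}\varepsilon_j$, with $\varepsilon$ drawn for level $\tau_k$. Then*

$$
ER_{\tau_k}(Z_k)-R^*_{\tau_k}\le6E\{N_kZ_k(X_m)\}+6E(|N_k|-v_k/2)_++6\beta\sqrt{v_k}.
$$

Sorting will pay for this covariance at levels far from $p$. The following lemma controls what is left.

**Lemma 3.** *Let $c_1,\dots,c_m$ be fixed, $\Lambda=\sum_jc_j^2$, and $N_k=\sum_jc_j\varepsilon_j$, with $\varepsilon$ drawn for level $\tau_k$. For $p\in[0,1]$, put $r_k=\min(|\tau_k-p|,v_k)$. Then*

$$
\sum_k\Delta_k^{-1}E(|N_k|-r_k/36)_+\le C(1+K^2\Lambda).
$$

The last lemma shows that a sufficient part of the gain from sorting survives when the masses are learned. Write $\psi_p(\delta)=\log(1-p+pe^\delta)-p\delta$.

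**Lemma 4.** *For every $a\in[0,1]^{K-1}$, $(p,u)\in\mathcal C$ and $w\in\mathcal W$,*

$$
\eta^{-1}\psi_p(\delta_w)\le1+\sum_kw_ke_k\{|\tau_k-p|-r_k/6\}.
$$

**Proposition 1.** *Under Condition A, the estimator (8) satisfies, for every $w\in\mathcal W$,*

$$
\sum_kw_k\mathcal E(\tau_k)\le C\Big\{1+\frac{K^2(d+\log M)}n\Big\}+6\beta\sum_kw_k\sqrt{v_k}.
$$

### 3.2. *Minimax rates for linear models*

In this subsection, $\mathcal F$ is any $d$-dimensional linear space of measurable functions that contains the constants, and $1\le d\le n$.

**Theorem 1.** *For every weighting $W$,*

$$
c\,\Theta(W,d/n)\le\inf_{\hat q}\sup_P\mathcal E_W\le C\,\Theta(W,d/n).
$$

*The infimum is over all $[0,1]$-valued estimators, which may be randomised and may cross. The upper bound is attained by (8) with $M=1$ and $K=\lceil\sqrt{n/d}\rceil+1$. The lower bound holds even if the supremum is restricted to laws whose conditional quantiles belong to $\mathcal F$.*

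In particular, misspecification and the non-crossing requirement cost at most a constant factor, whatever the weights.

**Corollary 1.** *For fixed $\mathcal F$ and $W$, the minimax risk is $O(d/n)$ as $n\to\infty$ if and only if $W$ has a Lebesgue density bounded by a multiple of $1/\{\tau(1-\tau)\}$.*

We now turn to unknown scoring weights.

**Theorem 2.** (i) *Let $W_1,\dots,W_M$ be weightings, with $d+\log M\le n$. One estimator of the form (8) satisfies, for every $P$ and $j$,*

$$
\mathcal E_{W_j}\le C\,\Theta\{W_j,(d+\log M)/n\}.
$$

(ii) *One estimator of the form (8), depending only on $\mathcal F$ and $n$, satisfies, for every $P$ and every weighting $W$,*

$$
\mathcal E_W\le C\,\Theta\{W,(d+n^{1/3})/n\}.
$$

*For this estimator, $\sum_k\mathcal E(\tau_k)_+/\Delta_k\le C$.*

By (3), these bounds are minimax up to constants when $d\ge\log M$ and $d\ge n^{1/3}$, respectively. The last inequality gives a precise meaning to sharing strength. When $d\ge n^{1/3}$, level $\tau_k$ by itself has minimax risk of order $\Delta_k$. The excess risks at all the nodes, each measured in its own unit $\Delta_k$, nevertheless add up to at most a constant.

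### 3.3. *Kernel classes*

Let $\mathcal F$ be the ball of radius $R$ in a separable reproducing kernel Hilbert space with a bounded measurable kernel, and suppose that $1\in\mathcal F$. This can be arranged by adding 1 to the kernel and taking $R\ge1$. Let $\mu_j$ be the eigenvalues of the kernel under the law of $X$, and put $\mathcal N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$.

**Theorem 3.** *Let $W_1,\dots,W_M$ be weightings, and let $d\ge1$ satisfy $d+\log M\le n$. One estimator of the form (8) satisfies, for every $j$, every $\lambda>0$ and every $P$ with $\mathcal N(\lambda)\le d$,*

$$
\mathcal E_{W_j}\le C\,\Theta\{W_j,(d+\log M)/n\}+CR\sqrt{\lambda d/n}\int\sqrt v\,dW_j.
$$

Suppose that $\mu_j=O(j^{-2\alpha})$ with $\alpha>1/2$, and that $W$ is as in Corollary 1. Taking $M=1$, $\lambda=n^{-2\alpha/(2\alpha+1)}$ and $d\asymp n^{1/(2\alpha+1)}$ gives $\mathcal E_W=O(n^{-2\alpha/(2\alpha+1)})$. This is the usual rate of kernel least squares (Caponnetto and De Vito 2007), obtained here without any condition on the law of $Y$ given $X$.

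### 3.4. *Estimators that stay in the model*

In the next result the fitted values are unrestricted, and $R_\tau$ is given by the first expression in (2).

**Theorem 4.** *Let $\mathcal F$ be the affine functions on a convex set $\mathcal X\subset\mathbb R^{d-1}$ with nonempty interior, where $2\le d\le n$. For every weighting $W$ and every estimator with $\hat q_\tau\in\mathcal F$ for all $\tau$, there is a finitely supported $P$ with*

$$
\mathcal E_W\ge c\sqrt{d/n}\;W([1/4,3/4]).
$$

*Under this $P$, the best affine functions at the different levels can be chosen not to cross on the support of $X$.*

The theorem covers separate linear QR and linear SNQR, with any fitting weights and any penalty. A similar need to leave the model arises in logistic regression (Foster, Kale, Luo, Mohri and Sridharan 2018).

## 4. Examples

Write $\ell=d/n\le1$. By Theorem 1, each expression below is the minimax rate for a linear model.

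**Example 1 (One level).** For a unit mass at $\tau$, the rate is $\min\{v(\tau),\sqrt{\ell v(\tau)}\}$.

**Example 2 (Equally spaced levels).** Put mass $1/J$ at each $j/(J+1)$, $j=1,\dots,J$. A window contains at most $1+(J+1)\sqrt\ell$ levels, and a central window contains at least a constant fraction of that number. Hence

$$
\Theta(W,\ell)\asymp\ell+\sqrt\ell/J.
$$

Without the factor $1/J$, the total excess risk is of order $\sqrt{d/n}+Jd/n$. Thus up to $\sqrt{n/d}$ levels together cost no more, in order, than the median alone. For affine estimators with $d\ge2$, Theorem 4 gives a worst-case total of at least $cJ\sqrt{d/n}$.

**Example 3 (Gaussian-induced weights).** The function $\phi(\Phi^{-1}(\tau))$ is concave and vanishes at 0 and 1, so it is at least $\sqrt{2/\pi}\,v(\tau)$. The density $1/\phi(\Phi^{-1}(\tau))$ therefore has rate $d/n$, although its total mass is infinite.

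Now multiply the masses of Example 2 by these weights, as in the test error of Liu and Wu (2011), and suppose that $J\le1/\ell$. A window near level $\tau$ contributes at most a multiple of $\ell+\sqrt{\ell v(\tau)}/\{J\phi(\Phi^{-1}(\tau))\}$. Since $\phi(\Phi^{-1}(\tau))\asymp v\sqrt{\log(1/v)}$, the second term has its largest order at the outermost level. This level and a central window give

$$
\Theta(W,\ell)\asymp\ell+\sqrt{\ell/\{J\log(J+1)\}}.
$$

**Example 4 (Heavier tail weights).** For the density $v(\tau)^{-\alpha}$ with fixed $1\le\alpha<2$, the extreme windows attain the supremum up to a constant, and the rate is $(d/n)^{2-\alpha}$.

## 5. Discussion

For linear models with a bounded benchmark, the difficulty of multiple QR is determined by the weight in a single window of levels. This describes both the gain from joint estimation and the limit on tail weighting. The Gaussian-induced density lies within that limit, by a factor of order $\sqrt{\log(1/v)}$.

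The results have several limitations. They concern expected risk, and the constants have not been optimised. The estimator predicts quantiles but does not provide regression coefficients; Theorem 4 shows that this is unavoidable at the fast rate under misspecification. For kernel classes we have proved only an upper bound.

Finally, Theorem 2(ii) uses exponentially many weight vectors and is shown to be optimal only for $d\ge n^{1/3}$. We do not know whether one estimator can be minimax for all weightings at smaller $d$.

## References

Berrisch, J., and Ziel, F. (2023), 'CRPS Learning', *Journal of Econometrics*, 237, 105221.

Bondell, H.D., Reich, B.J., and Wang, H. (2010), 'Noncrossing Quantile Regression Curve Estimation', *Biometrika*, 97, 825–838.

Caponnetto, A., and De Vito, E. (2007), 'Optimal Rates for the Regularized Least-Squares Algorithm', *Foundations of Computational Mathematics*, 7, 331–368.

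Chernov, A., and Vovk, V. (2009), 'Prediction with Expert Evaluators' Advice', in *Algorithmic Learning Theory*, pp. 8–22.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010), 'Quantile and Probability Curves without Crossing', *Econometrica*, 78, 1093–1125.

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. (2016), 'Of Quantiles and Expectiles: Consistent Scoring Functions, Choquet Representations and Forecast Rankings', *Journal of the Royal Statistical Society*, Ser. B, 78, 505–562.

Forster, J., and Warmuth, M.K. (2002), 'Relative Expected Instantaneous Loss Bounds', *Journal of Computer and System Sciences*, 64, 76–102.

Foster, D.J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. (2018), 'Logistic Regression: The Importance of Being Improper', in *Conference on Learning Theory*.

Gneiting, T., and Ranjan, R. (2011), 'Comparing Density Forecasts Using Threshold- and Quantile-Weighted Scoring Rules', *Journal of Business and Economic Statistics*, 29, 411–422.

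Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., and Wieder, U. (2022), 'Omnipredictors', in *Innovations in Theoretical Computer Science*.

Kalai, A., and Vempala, S. (2005), 'Efficient Algorithms for Online Decision Problems', *Journal of Computer and System Sciences*, 71, 291–307.

Kim, H., Gibbs, I., Mahoney, M.W., and Tibshirani, R.J. (2026), 'Online Quantile Omniprediction for Proper Losses', arXiv:2610.21342.

Koenker, R., and Bassett, G. (1978), 'Regression Quantiles', *Econometrica*, 46, 33–50.

Liu, Y., and Wu, Y. (2011), 'Simultaneous Multiple Non-crossing Quantile Regression Estimation Using Kernel Constraints', *Journal of Nonparametric Statistics*, 23, 415–437.

Mourtada, J., and Gaïffas, S. (2022), 'An Improper Estimator with Optimal Excess Risk in Misspecified Density Estimation and Logistic Regression', *Journal of Machine Learning Research*, 23.

Parzen, M.I., Wei, L.J., and Ying, Z. (1994), 'A Resampling Method Based on Pivotal Estimating Functions', *Biometrika*, 81, 341–350.

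Steinwart, I., and Christmann, A. (2011), 'Estimating Conditional Quantiles with the Help of the Pinball Loss', *Bernoulli*, 17, 211–225.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

V'yugin, V., and Trunov, V. (2019), 'Online Learning with Continuous Ranked Probability Score', *Proceedings of Machine Learning Research*, 105, 163–177.

## Appendix

*Proof of Lemma 1.* For $\theta,\theta'\in[0,\pi/2]$,

$$
|\sin^2\theta-\sin^2\theta'|=\sin|\theta-\theta'|\,\sin(\theta+\theta'),\qquad\sin(\theta+\theta')\ge\min(\sin\theta,\cos\theta). \tag{A1}
$$

Put $\bar k=\min(k,K-k)$, and use $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. This gives $\bar k^2/K^2\le v_k\le\pi^2\bar k^2/(4K^2)$ and the first inequality in (9). It also gives $|\tau_{k\pm1}-\tau_k|\le\pi^2(2\bar k+1)/(4K^2)\le8\Delta_k$. Thus (9) holds.

Since $h_k\le\min(1,v/v_k)$, (9) implies $\Delta_kh_k\le\min(v,\sqrt v/K)=\omega_{K^{-2}}$. The support of $h_k$ has length $\pi/K$ on the $\vartheta$ scale, so four $K^{-2}$-windows cover it. Hence $\Gamma(W)\le4\Theta(W,K^{-2})$.

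Let $\tau=(1-\alpha)\tau_k+\alpha\tau_{k+1}$ with $0\le k<K$ and $\alpha\in[0,1]$. Put $g_k=E\{\hat q_{\tau_{k+1}}(X)-\hat q_{\tau_k}(X)\}$. These numbers are nonnegative and sum to 1. The risk $R_\tau(g)$ is convex in $g$ and affine in $\tau$ with slope $-Eg(X)$, and $R_\tau^*$ is concave in $\tau$. Therefore

$$
\mathcal E(\tau)\le(1-\alpha)\mathcal E(\tau_k)+\alpha\mathcal E(\tau_{k+1})+\alpha(1-\alpha)(\tau_{k+1}-\tau_k)g_k.
$$

At least one $j\in\{k,k+1\}$ is interior, and for this $j$ the last term is at most $8\Delta_jh_j(\tau)g_k$. Also $\mathcal E(0)=\mathcal E(1)=0$. Integrating over each cell and summing proves the result. ■

*Proof of Lemma 2.* Drop the index $k$, and suppose that $\tau\le1/2$, so that $v=\tau$. The other case is the mirror image.

We first record a monotonicity property. Let $z^1,z^2$ be the selected minimisers over $\mathcal Z$ of the continuous convex functions $H_j(z)=G(z)+\varphi_j(z_m)$, $j=1,2$. If $\varphi_2-\varphi_1$ is nonincreasing, then $z_m^2\ge z_m^1$. Otherwise the two nonnegative numbers $H_1(z^2)-H_1(z^1)$ and $H_2(z^1)-H_2(z^2)$ would have a nonpositive sum. Both points would then minimise both functions, and the tie-breaking rule would force $z^1=z^2$.

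Let $\hat z$ be the selected minimiser of the full criterion

$$
\sum_{i=1}^m\{\rho_\tau(Y_i-z_i)-\varepsilon_iz_i\}.
$$

Write $z(e)$ for its last coordinate when $\varepsilon_m$ is replaced by $e$, and put $Z=Z_k(X_m)$. The slope of the last summand lies in $[-\tau-e,1-\tau-e]$, whereas the artificial term in (4) has slope $1-\tau$. Monotonicity gives

$$
z(-1)\le Z\le z(0)\le z(1).
$$

Put $A=z(1)-z(-1)\in[0,1]$ and $B=E(\varepsilon_m\hat z_m)$. The variables $z(e)$ are independent of $\varepsilon_m$, so $B=vEA$. Moreover, $|\hat z_m-Z|\le A$.

If $\varepsilon_m\ge0$, then $Z\le\hat z_m$ and $\rho_\tau(Y_m-Z)-\rho_\tau(Y_m-\hat z_m)\le vA$. If $\varepsilon_m=-1$, which has probability $v$, this difference is at most $A$. Its expectation is therefore at most $2B$.

Let $f$ be any function allowed in the definition of $R^*_\tau$. Optimality of $\hat z$, exchangeability and $E\varepsilon_i=0$ give

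$$
E\rho_\tau(Y_m-\hat z_m)-B\le E\rho_\tau(Y_m-f(X_m)).
$$

Consequently,

$$
ER_\tau(Z_k)-R_\tau^*\le3B. \tag{A2}
$$

By exchangeability and Condition A,

$$
\begin{aligned}
B=m^{-1}E(\varepsilon^{\mathrm T}\hat z)&\le E(N\hat z_m)+\beta\sqrt v\\
&\le E(NZ)+E(|N|A)+\beta\sqrt v\\
&\le E(NZ)+B/2+E(|N|-v/2)_++\beta\sqrt v.
\end{aligned}
$$

The last step uses $0\le A\le1$ and $vEA=B$. Solving for $B$ and substituting in (A2) completes the proof. ■

*Proof of Lemma 3.* Consider the nodes 0 and 1 and two adjacent nodes enclosing $p$. Each $r_k$ is at least the distance from $\tau_k$ to the nearest of these four nodes. It therefore suffices to prove the bound with $r_k/36$ replaced by $y_k=|\tau_k-\tau_J|/36$, for a fixed $J\in\{0,\dots,K\}$.

Put $L=K^2\Lambda$. By (9), $EN_k^2=2v_k\Lambda\le6L\Delta_k^2$. The terms with $|k-J|\le\sqrt L$ thus contribute at most $(2\sqrt L+1)\sqrt{6L}\le C(1+L)$.

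For each remaining $k$, split $N_k=N'+N''$, where $N'$ contains the terms with $|c_j|>y_k$. Then

$$
E(|N_k|-y_k)_+\le E|N'|+\frac{E(N'')^4}{y_k^3}\le\frac{12v_k^2\Lambda^2}{y_k^3}+2v_k\sum_j\min\Big(|c_j|,\frac{c_j^4}{y_k^3}\Big).
$$

After division by $\Delta_k$, the first term on the right is at most $CL^2/|k-J|^3$, by (9). Its sum over $|k-J|>\sqrt L$ is at most $CL$.

For the second term, use $v_k/\Delta_k\le3K^2\Delta_k$. The cell adjacent to $\tau_k$ on the side of $\tau_J$ has length at least $\Delta_k$. Comparison with an integral gives

$$
\sum_{k\ne J}\Delta_k\min\Big(|c_j|,\frac{c_j^4}{y_k^3}\Big)\le2\int_0^\infty\min\Big\{|c_j|,\frac{c_j^4}{(t/36)^3}\Big\}dt=108c_j^2.
$$

Summing over $j$ bounds this contribution by $CK^2\Lambda$. ■

*Proof of Lemma 4.* All summands on the right are nonnegative, and the left side vanishes if $p\in\{0,1\}$ or $\delta_w=0$. Since $\psi_p(-\delta)=\psi_{1-p}(\delta)$ and the grid is symmetric, we may assume $0<p<1$ and $\delta_w>0$.

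Let $k_0$ be the first index with $\tau_{k_0}\ge p$. Only indices $k\ge k_0$ can have $u_k>a_k$, so $1\le k_0\le K-1$. Define

$$
\zeta=2\eta w_{k_0}e_{k_0},\qquad D_j=2\eta\sum_{k_0<k\le j}w_ke_k.
$$

The function $\psi_p$ is convex and increasing on $[0,\infty)$, so

$$
\psi_p(\delta_w)\le\tfrac12\psi_p(\zeta)+\tfrac12\psi_p(D_{K-1}). \tag{A3}
$$

For $t\in[\tau_{k-1},\tau_k]$ with $1\le k\le K-1$, (9) yields

$$
t(1-t)\le v_k+8\Delta_k\le27K^2\Delta_k^2. \tag{A4}
$$

Since $\zeta\le2\eta/\Delta_{k_0}\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ and (A4) give

$$
\psi_p(\zeta)\le\zeta^2p(1-p)\le108\eta^2K^2=\eta.
$$

For $k>k_0$, (9) and (A4) give $\operatorname{logit}\tau_k-\operatorname{logit}\tau_{k-1}\ge1/(27K^2\Delta_k)$. Fix $j>k_0$, and put $\tau=\tau_j$ and $x=\operatorname{logit}\tau-\operatorname{logit}p$. Since $w_ke_k\le1/\Delta_k$, we obtain $D_j\le54\eta K^2x=x/2$. Define

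$$
g(y)=\tau-\operatorname{logit}^{-1}(\operatorname{logit}\tau-y)=\frac{\tau(1-\tau)(1-e^{-y})}{1-\tau+\tau e^{-y}},
$$

so that $g(x)=\tau-p$. If $x\le1$, then $g(x/2)\ge\tau(1-\tau)x/3$ and $g(x)\le2\tau(1-\tau)x$. If $x>1$, then $g(x/2)\ge\tau(1-\tau)/3\ge v_j/6$. In both cases $g(x/2)\ge r_j/6$. Hence

$$
\psi_p'(D_j)=\operatorname{logit}^{-1}(\operatorname{logit}p+D_j)-p\le\tau_j-p-r_j/6.
$$

By convexity,

$$
\tfrac12\{\psi_p(D_j)-\psi_p(D_{j-1})\}\le\eta w_je_j(\tau_j-p-r_j/6).
$$

Sum over $j>k_0$ and use (A3). ■

*Proof of Proposition 1.* For $b\in\{0,1\}$, the factor in (7) equals

$$
1+(b-p)\frac{e^{\delta_w}-1}{1-p+pe^{\delta_w}}.
$$

By (6), the total mass remains $M$. The logarithm of the factor is $\delta_w(b-p)-\psi_p(\delta_w)$, so the sum of these logarithms over the rounds is at most $\log M$. Using (5) and Lemma 4, we get

$$
\frac1T\sum_{t=1}^T\sum_kw_k\{(u_k-a_k)(b-\tau_k)+e_kr_k/6\}\le1+\frac{\log M}{\eta T}, \tag{A5}
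$$

where the quantities in braces are those of round $t$.

The rule in round $t$ is independent of $(X_t',Y_t',s_t)$. In taking expectations, we may therefore replace this triple by $(X_m,Y_m,s)$, with $s$ uniform on $[0,1]$, and take $t$ uniform on $\{1,\dots,T\}$. By (2), $E\{a_k(b-\tau_k)\}=ER_{\tau_k}(Z_k)$. For any measurable $u:[0,1]\to[0,1]$ with integral $q$,

$$
\int_0^q\{I(y\le s)-\tau\}\,ds\le\int_0^1u(s)\{I(y\le s)-\tau\}\,ds,
$$

because the expression in braces is nondecreasing in $s$. Thus $ER_{\tau_k}(\hat q_{\tau_k})\le E\{u_k(b-\tau_k)\}$, and (A5) implies

$$
\sum_kw_k\{ER_{\tau_k}(\hat q_{\tau_k})-ER_{\tau_k}(Z_k)+E(e_kr_k)/6\}\le1+\frac{216K^2\log M}n. \tag{A6}
$$

Now condition on everything except the perturbations $\varepsilon$. Then $S$, $a$, $p$ and $u$ are fixed, and $N_k$ has mean zero. If $\tau_k\ne p$, then $u_k\in\{0,1\}$ and $E_\varepsilon|I(Z_k>s)-u_k|=e_k$. Hence

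$$
E_\varepsilon\{N_kI(Z_k>s)\}=E_\varepsilon[N_k\{I(Z_k>s)-u_k\}]\le e_kr_k/36+E_\varepsilon(|N_k|-r_k/36)_+.
$$

If $\tau_k=p$, the same bound holds because $r_k=0$. Averaging over $s$ turns the left side into $E_\varepsilon(N_kZ_k)$. Lemma 2 and $r_k\le v_k$ now give

$$
ER_{\tau_k}(Z_k)-R^*_{\tau_k}\le E(e_kr_k)/6+12E(|N_k|-r_k/36)_++6\beta\sqrt{v_k}.
$$

Multiply by $w_k$, sum over $k$ and add to (A6). The terms in $e_kr_k$ cancel. Finally, use $w_k\le1/\Delta_k$ and apply Lemma 3 conditionally, with $c_j=S_{mj}$. By exchangeability, $E\Lambda\le d/m\le2d/n$, which gives the result. ■

*Proofs of the upper bounds in Theorems 1–3.* Suppose that Condition A holds and that $D=d+\log M\in[1,n]$. Take $K=\lceil\sqrt{n/D}\rceil+1$, so that $n/D\le K^2\le9n/D$. Let $\mathcal W$ consist of the vectors $w(W_j)/\Gamma(W_j)$. Concavity of $\sqrt v$ gives $\sum_kh_k\sqrt{v_k}\le\sqrt v$. Proposition 1 and Lemma 1 therefore yield

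$$
\mathcal E_{W_j}\le C\,\Theta(W_j,D/n)+6\beta\int\sqrt v\,dW_j. \tag{A7}
$$

For a linear space the last term is absent. This proves Theorem 2(i) and, with $M=1$, the upper bound in Theorem 1.

For Theorem 2(ii), take $D=d+n^{1/3}\le2n$ and define $K$ by the same formula. Let $\mathcal W$ be the set of $2^{K-1}$ vertices of the box $\prod_k[0,1/\Delta_k]$. Then $\log M\le K\le n^{1/3}+2$, so $K^2(d+\log M)/n\le C$. Apply Proposition 1 to the vertex with $w_k=I\{\mathcal E(\tau_k)>0\}/\Delta_k$. This gives $\sum_k\mathcal E(\tau_k)_+/\Delta_k\le C$. By Lemma 1, $\mathcal E_W\le C\Gamma(W)\le C\Theta(W,D/n)$ for every $W$.

For Theorem 3, let $G$ be the Gram matrix of $X_1,\dots,X_m$, and put $S=G(G+m\lambda I)^{-1}$. The map $\Sigma\mapsto\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}$ is concave on positive trace-class operators. Jensen's inequality, applied to the empirical second-moment operator of the kernel features, gives

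$$
E\operatorname{tr}S^2\le E\operatorname{tr}S\le\mathcal N(\lambda)\le d.
$$

Diagonalising $G$ shows that $\operatorname{tr}\{(I-S)^2G\}\le m\lambda\operatorname{tr}S$. By the reproducing property and the Cauchy–Schwarz inequality,

$$
E\sup_{z\in\mathcal Z}(\varepsilon-S\varepsilon)^{\mathrm T}z\le R\,[2v_kE\operatorname{tr}\{(I-S)^2G\}]^{1/2}\le R\sqrt{2v_km\lambda d}.
$$

Condition A thus holds with $\beta=2R\sqrt{\lambda d/n}$, and (A7) applies. The estimator does not depend on $\lambda$. ■

Both lower bounds use Assouad's method (Tsybakov 2009, Chapter 2) and the following standard fact. If two laws have Hellinger affinity at least $1-\epsilon$, their $n$-fold products are within $\sqrt{2n\epsilon}$ in total variation.

*Proof of the lower bound in Theorem 1.* Put $\ell=d/(100n)$, and fix an $\ell$-window $I$. Let $\theta_1\le\theta_2$ be the endpoints of $\vartheta(I)$, and set

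$$
\theta_-=\max(\theta_1-\sqrt\ell,0),\qquad\theta_+=\min(\theta_2+\sqrt\ell,\pi/2),\qquad p_\pm=\sin^2\theta_\pm.
$$

For $\tau\in I$,

$$
\min(\tau-p_-,\,p_+-\tau)\ge(2/\pi)\,\omega_\ell(\tau). \tag{A8}
$$

Indeed, if $\theta_-=0$, then $\tau-p_-=\tau\ge v(\tau)$. Otherwise (A1) gives $\tau-p_-\ge(2/\pi)\sqrt{\ell v(\tau)}$. The argument for $p_+$ is the same.

Choose points $x_1,\dots,x_d$ at which the evaluation functionals on $\mathcal F$ are linearly independent. Functions in $\mathcal F$ take arbitrary values at these points. For $\sigma\in\{-,+\}^d$, let $X$ be uniform on them, and let $Y\in\{0,1\}$ with $P(Y=0\mid X=x_j)=p_{\sigma_j}$. The conditional quantiles then belong to $\mathcal F$, so the excess risk is nonnegative at every level.

For $\tau\in I$, a prediction $g_j\in[0,1]$ at $x_j$ contributes $g_j(p_+-\tau)/d$ to the excess risk if $\sigma_j=+$. It contributes $(1-g_j)(\tau-p_-)/d$ if $\sigma_j=-$. Two laws that differ only in $\sigma_j$ have affinity

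$$
1-\frac{1-\cos(\theta_+-\theta_-)}d\ge1-\frac{9\ell}{2d}.
$$

Their products are within $0.3$ in total variation, so $E_+g_j+E_-(1-g_j)\ge0.7$ for any estimator. By (A8), the average of $\mathcal E(\tau)$ over $\sigma$ is at least $\omega_\ell(\tau)/5$ on $I$. Integrating and taking the supremum over $I$ gives $\sup_P\mathcal E_W\ge\Theta(W,\ell)/5$. Now apply (3). ■

*Proof of Corollary 1.* Since $d\tau=2\sqrt{\tau(1-\tau)}\,d\vartheta$ and $\omega_\ell\le\sqrt{2\ell\tau(1-\tau)}$, every $\ell$-window satisfies

$$
\int_I\frac{\omega_\ell(\tau)}{\tau(1-\tau)}\,d\tau\le2\sqrt2\,\ell.
$$

This proves sufficiency.

Conversely, suppose that the minimax risk is $O(d/n)$. Theorem 1 and (3) give a constant $A$ with $\Theta(W,\ell)\le A\ell$ for all $\ell\le1$. Let $I\subset(0,1)$ be a nondegenerate compact interval, short enough that $\ell=|\vartheta(I)|^2\le\min_Iv$. Then $\omega_\ell=\sqrt{\ell v}$ on $I$, and

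$$
W(I)\le\frac{A|\vartheta(I)|}{\min_I\sqrt v}\le\frac{A|I|}{\min_Iv}.
$$

Hence $W$ is absolutely continuous, with density at most $A/v$. ■

*Proof of Theorem 4.* Put $L=\lfloor d/2\rfloor$ and $\gamma=\sqrt{L/n}/4$. Choose $2L$ affinely independent points in $\mathcal X$ and group them into $L$ pairs. In each pair, label the two points $u=\pm1$ and their midpoint $u=0$.

For $\sigma\in\{-1,1\}^L$, define a law as follows. Select a pair $j$ uniformly. Let $X$ be its midpoint with probability $1/2$ and each endpoint with probability $1/4$. At the midpoint, set $Y=1/2$. At endpoint $u$, let $Y\in\{0,1\}$ with $P(Y=1)=(1+u\sigma_j\gamma)/2$.

On pair $j$, an affine function has the form $1/2+a+bu$, and $(a,b)$ can be chosen freely for each pair. The function lies in $[0,1]$ exactly when $|a|+|b|\le1/2$. In that case, its conditional risk minus that of the constant $1/2$ equals

$$
\frac{|a|}4+a\Big(\frac12-\tau\Big)-\frac{b\sigma_j\gamma}4. \tag{A9}
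$$

For all other $(a,b)$, (A9) is a lower bound, by convexity of the losses at the endpoints.

The conditional risk is convex, coercive and piecewise linear. Its breaks lie on the lines $a=0$, $a+b=\pm1/2$ and $a-b=\pm1/2$. It therefore attains its minimum at an intersection of two such lines, that is, at $(0,\pm1/2)$ or $(\pm1/2,0)$. All four points give functions with values in $[0,1]$. Thus every affine function has nonnegative excess risk on every pair and at every level.

Evaluating (A9) at these points identifies a minimiser. It is the constant 0 for $\tau<(1-\gamma)/4$, the constant 1 for $\tau>(3+\gamma)/4$, and $(1+\sigma_ju)/2$ in between. These functions do not cross.

For $\tau\in[1/4,3/4]$, the minimum is $-\gamma/8$, whereas (A9) is nonnegative whenever $b\sigma_j\le0$. Two laws that differ only in $\sigma_j$ have affinity at least $1-\gamma^2/(2L)$, so their products are within $1/4$ in total variation. Averaged over $\sigma$, the fitted slope on pair $j$ therefore satisfies $b\sigma_j\le0$ with probability at least $3/8$.

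It follows that the average of $\mathcal E(\tau)$ over $\sigma$ is at least $3\gamma/64\ge c\sqrt{d/n}$ on $[1/4,3/4]$, and is nonnegative elsewhere. Integrating against $W$ and choosing the worst $\sigma$ completes the proof. ■
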